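# A FASTER APPROXIMATION SCHEME FOR THE MULTIPLE-CHOICE CONTINUOUS KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multiple-choice continuous knapsack problem, $N$ items are divided into $n$ classes, and a fraction of at most one item of each class is packed so as to maximize the total profit. Ibaraki gave an approximation scheme with relative error $\varepsilon$ whose running time has an exponent of order $1/\varepsilon$. Later knapsack techniques yield the bound $\tilde O(N+n\varepsilon^{-3/2})$. We remove the factor $n$. A feasible solution with relative error at most $\varepsilon$ is obtained in expected time $\tilde O(N+\varepsilon^{-3/2})$, and deterministically in time $\tilde O(N+\varepsilon^{-3/2-\delta})$ for every fixed $\delta>0$. Time is measured in arithmetic operations, and $\tilde O$ hides logarithmic factors. We also show that an exponent below $3/2$, even for three classes, would give such an exponent for verifying an upper bound on a bounded monotone $(\max,+)$-convolution.

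## 1. Introduction

We consider the *multiple-choice continuous knapsack problem*

$$
\begin{aligned}
P:\quad&\text{maximize }\textstyle\sum_{i=1}^n\sum_{j=1}^{m_i}c_{ij}x_{ij}\\
&\text{subject to }\textstyle\sum_{i=1}^n\sum_{j=1}^{m_i}a_{ij}x_{ij}\le b,\qquad 0\le x_{ij}\le1,\\
&\text{at most one of }x_{i1},\dots,x_{im_i}\text{ is positive for each }i,
\end{aligned}\tag{1.1}
$$

where all coefficients are nonnegative. Let $N=\sum_i m_i$, and let $z^0$ be the optimal value. We seek a feasible solution of value at least $(1-\varepsilon)z^0$. Running times count arithmetic operations and comparisons, and $\tilde O$ hides powers of $\log(2N/\varepsilon)$.

The problem was introduced in [16]. Ibaraki [15] proved it NP-complete and gave the breadth-$K$ search scheme. This scheme takes $O(KN^K\max_i m_i)$ time with $K=\lceil 1/(4(\varepsilon-\varepsilon^2))\rceil$. He also pointed to the use of schemes for the 0-1 version, such as Lawler's $O(nN/\varepsilon)$ algorithm [19]. For the minimum-cost 0-1 version, the bound $\tilde O(N+n\varepsilon^{-2})$ was recently obtained in [6].

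A solution of (1.1) that slightly exceeds the capacity can be scaled down. Hence *weak* approximation, which permits a small excess, is sufficient for $P$. Bringmann and Cassis [3] weakly approximate the combination of two profit functions by bounded monotone $(\max,+)$-convolutions of length $O(1/\varepsilon)$. These take $\tilde O(\varepsilon^{-3/2})$ expected time by the algorithm of Chi, Duan, Xie and Zhang [13], which was derandomized with a subpolynomial loss in [18]. Sampling each class at $\tilde O(1/\varepsilon)$ weights and combining the classes along a binary tree (see [8] and [11, Lemma 3]) therefore approximates $P$ in

$$\tilde O(N+n\varepsilon^{-3/2})\tag{1.2}$$

time. This is the best bound for $P$ that we can derive from the literature.

For the ordinary 0-1 knapsack problem, the factor $n$ is known to be unnecessary. The bound $\tilde O(n+\varepsilon^{-2})$ is due to [10, 20], and the exponent has since fallen slightly below 2 [1, 12]. For weak approximation, Chen, Lian, Mao and Zhang obtained the exponent $7/4$ [11]. They then reduced the problem to bounded monotone convolution without loss [12], which gives the exponent $3/2$. Their arguments concern items that can be selected independently, and do not cover multiple-choice constraints.

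This paper improves (1.2) to $\tilde O(N+\varepsilon^{-3/2})$ in expectation, and to $\tilde O(N+\varepsilon^{-3/2-\delta})$ deterministically, for all instances of $P$ (Theorem 6.1). Thus all $n$ classes are combined at essentially the cost of combining two. Section 2 relates the exponent $3/2$ to convolution. Section 3 uses one dual price for each order of magnitude of weight to bound the total nonconcavity of the classes. Section 4 shows that $k$ classes can be merged in pairs using only $\tilde O(1/(k\varepsilon)+\varepsilon^{-1/2})$ points per merged class, with total error $\tilde O(\varepsilon)$. This already gives a fast merge when $k\ge\varepsilon^{-1/2}$. Section 5 treats smaller $k$ by computing only those values of a convolution that do not lie in a narrow valley. Section 6 assembles the algorithm.

Several ingredients have predecessors. Lemma 3.1 is the one-constraint Shapley–Folkman argument [2]. The exchange in Lemma 3.2 is related to greedy exchanges such as that of [17]. Sparsifications whose errors do not simply add up appear in [7, 20], and the restriction of a convolution to a neighborhood of the convex hull appears in [4]. Appendix A adapts the modular counting method of [13], with the deterministic choice of modulus from [9, 18].

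## 2. Hardness of $P$ Relative to Convolution

Let $\alpha,\beta:\{0,\dots,T\}\to\{0,\dots,T\}$ and $\gamma:\{0,\dots,2T\}\to\{0,\dots,2T\}$ be nondecreasing. The *monotone verification problem* asks whether $\alpha(i)+\beta(j)>\gamma(i+j)$ for some $i,j$. We know of no exponent for it below the $3/2$ obtained by computing the convolution. The following reduction is in the spirit of [3, 14].

**Theorem 2.1.** If $P$ with $n=3$ can be approximated in $O((N+1/\varepsilon)^\nu)$ time, where $\nu\ge1$, then the monotone verification problem can be solved in $O(T^\nu)$ time.

**Proof:** Put $\phi_1=\alpha$, $\phi_2=\beta$ and $\phi_3(l)=2T-\gamma(2T-l)$. The answer is yes exactly when there are $u_1,u_2,u_3$ with $\sum u_r\le2T$ and $\sum\phi_r(u_r)\ge2T+1$.

For each $r$, take the lattice path that starts at $(0,0)$, rises in column $u$ to height $\phi_r(u)$, and then steps to the right. Each of its $O(T)$ points $(u,v)$ gives an item of class $r$ with weight $u+v$ and profit $v+2T$. Let $b=4T+1$.

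If the answer is yes, move the three points $(u_r,\phi_r(u_r))$ backward along their paths until $\sum v_r=2T+1$. The corresponding items are feasible and have profit $8T+1$.

Conversely, let a feasible solution use fractions $x_r$ of the items $(u_r,v_r)$. Its profit is at most $\sum v_r+6T$. Since $u_r\le2T$, its profit also satisfies

$$\textstyle\sum x_r(u_r+v_r)+\sum x_r(2T-u_r)\le10T+1-\sum u_r .$$

A profit above $8T$ thus forces $\sum v_r\ge2T+1$ and $\sum u_r\le2T$, so the answer is yes. The accuracy $\varepsilon=1/(10T)$ distinguishes the two cases. □

## 3. Profit Functions and Dual Prices

From now on $1/\varepsilon\ge4$ is a power of 4. We aim at an error $\tilde O(\varepsilon)$ and adjust $\varepsilon$ in Section 6. Let

$$\Lambda=\lceil\log_2(N/\varepsilon)\rceil,\qquad\omega=2^{-\Lambda}\le\varepsilon/N .$$

The cases $b=0$ and $z^0=0$ are trivial. Otherwise, replace each item heavier than $b$ by its fraction of weight $b$, and scale the weights so that $b=1$. The LP relaxation is solved in $O(N\log N)$ time and has at most one fractional class [15, Section 3], so its value lies in $[z^0,2z^0]$. Scale the profits so that this value is 1. Then $1/2\le z^0\le1$. Finally, raise all weights below $\omega$ to $\omega$. This loses at most $\varepsilon$, since any solution can be divided by $1+\varepsilon$.

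We regard an item as a point $u=(w(u),p(u))$ with *efficiency* $e(u)=p(u)/w(u)$. A class $S_i$ has the *profit function*

$$f_i(w)=\max_{u\in S_i}\,p(u)\min\{1,w/w(u)\},$$

with $f_i=0$ if $S_i$ is empty. It is continuous and nondecreasing, and $f_i(w)/w$ is nonincreasing. Its $O(|S_i|+1)$ linear pieces are found by sorting the items and taking prefix maxima of profits and suffix maxima of efficiencies. The problem is to maximize $\sum f_i(w_i)$ subject to $\sum w_i\le1$.

A point $u$ is *attainable* for a group $G$ of classes if there are $w_i\ge0$ with $\sum_Gw_i\le w(u)$ and $\sum_Gf_i(w_i)\ge p(u)$. Attainability is preserved by lowering the profit and by multiplying the point by a number in $[0,1]$. To *merge* $G$ is to replace it by one class whose items are attainable for $G$. Every solution after a merge gives a solution before it of at least the same value.

Let $z$ denote the optimal value of the current instance. Merges preserve $z\le1$ and $f_i(w)\le w/\omega$. By division by $1+x$, we also have the following.

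(3.1) Attainable points of disjoint groups with total weight at most $1+x$, where $x\ge0$, have total profit at most $z+x$.

A *chord* is a segment $[u,v]$ with $0\le w(u)<w(v)$. Its *cost* is the positive part of

$$p(u)-e(v)w(u)=e(v)\,(w(v)-w(u))-(p(v)-p(u)).\tag{3.2}$$

A single point is also regarded as a chord, of cost 0.

**Lemma 3.1.** Suppose that finitely many points are given, each on a chord of cost at most $\Delta$. Each can be replaced by an end of its chord, except that one may be replaced by $xv$, where $v$ is the right end of its chord $[u,v]$ and $w(u)/w(v)\le x\le1$. The total weight is unchanged, and the total profit decreases by at most $\Delta$.

**Proof:** While two points are interior to their chords, transfer weight from the chord of smaller slope to the other until one point reaches an end. This does not decrease the profit. Replace the remaining interior point, if any, by the multiple of $v$ with the same weight. The loss is linear along the chord, equals (3.2) at $u$, and vanishes at $v$. □

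The *scales* are the $2\Lambda+1$ numbers $s=\omega^2,2\omega^2,\dots,1$. A weight $w$ *has scale* $s$ if $s\le w<2s$. Define

$$g_s(\lambda)=\sum_i\max_{0\le w\le s}\,(f_i(w)-\lambda w).$$

If $g_s(0)\le2$, put $\lambda_s=0$. Otherwise choose $\lambda_s$ with $1<g_s(\lambda_s)\le2$. The function $g_s$ is nonincreasing and $N$-Lipschitz, vanishes at $1/\omega$, and is evaluated in linear time. Hence $O(\Lambda)$ bisection steps find $\lambda_s$. Let

$$\mu_i=\max_s\max_{0\le w\le s}\,(f_i(w)-\lambda_sw).$$

Then

$$\sum_i\mu_i\le5\Lambda,\qquad f_i(w)-\lambda_sw\le\mu_i\max\{1,w/s\}\quad\text{for all }w\ge0\text{ and all }s.\tag{3.3}$$

**Lemma 3.2.** There is a feasible solution $\bar u_i=(w_i,f_i(w_i))$ of value at least $z-\varepsilon$ with the following properties. Each $w_i$ is 0 or at least $\omega^2$. For every scale $s$, every group with total weight at least $s$ has efficiency at least $\lambda_s$.

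**Proof:** Take an optimal solution. Suppose that a group $G$ has weight $W\ge s$ and efficiency below $\lambda_s$. Then $\lambda_s>0$, so $g_s(\lambda_s)>1\ge\sum_if_i(w_i)$. Consequently there are $i$ and $w'\le s$ with $f_i(w')-\lambda_sw'>f_i(w_i)$.

Multiply the points of $G$ by $1-w'/W$. This frees weight $w'$ and loses profit at most $\lambda_sw'$. Then replace the point of class $i$ by $(w',f_i(w'))$. The result is feasible and strictly better, a contradiction.

Now set all weights below $\omega^2$ to 0. The loss is at most $N\omega\le\varepsilon$. The efficiency property persists, because it applies to the remaining members of each group. □

We call this the *reference solution*. It is used only in proofs. If $w_i$ has scale $s$, then $w_i$ belongs to

$$I_{is}=\{w\in[s,2s]:f_i(w)\ge\lambda_sw\},$$

which is empty or a closed interval starting at $s$.

A *chain* is the graph of a concave piecewise linear function on a closed interval, possibly a single point. The *sum* of several chains starts at the sum of their left ends and traverses all their edges in order of nonincreasing slope. It is the upper boundary of their Minkowski sum, and its vertices are sums of vertices.

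**Lemma 3.3.** All classes with $\mu_i\le\varepsilon$ can be merged into one class of $1/\varepsilon$ items, in $\tilde O(N+1/\varepsilon)$ time and with loss at most $4\varepsilon$. At most $5\Lambda/\varepsilon+1$ classes remain.

**Proof:** For each such class, take the upper concave envelope of the origin and the graph of $f_i$ over $\bigcup_sI_{is}$. The right end of any edge has weight at most $2s$ and efficiency at least $\lambda_s$ for some $s$. By (3.3), the edge costs at most $2\varepsilon$.

Let $h$ be the sum of these chains, continued as a constant. It is nondecreasing. Each point of the sum is a sum of vertices and at most one interior point of an edge. By Lemma 3.1, the items

$$(t,\max\{0,h(t)-2\varepsilon\}),\qquad t=\varepsilon,2\varepsilon,\dots,1,$$

are attainable. Replacing the reference points of the merged classes by one of these items adds at most $\varepsilon$ to the weight and loses at most $2\varepsilon$ in profit. Now apply Lemma 3.2 and (3.1). The number of remaining classes follows from (3.3). □

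## 4. Approximation of Classes by Concave Chains

The rest of the algorithm proceeds in *rounds*. A round starts with $k$ classes, where $2\le k\le5\Lambda/\varepsilon+1$, and computes $\lambda_s$ and $\mu_i$ afresh. Put

$$\mu=40\Lambda/k,\qquad L=\mu/\varepsilon\ge1 .\tag{4.1}$$

By (3.3), more than $3k/4$ classes satisfy $\mu_i\le\mu/2$. Pair them arbitrarily, leaving out at most one. There are at least $k/4$ pairs. Each pair will be merged, and the other classes are left unchanged.

Fix a paired class $i$ and a nonempty $I_{is}$. On this interval the efficiency $f_i(w)/w$ is nonincreasing and lies in $[\lambda_s,\lambda_s+\mu/s]$. We can therefore cut $I_{is}$ into at most $2L+2$ *arcs*, each of width at most $s/L$, on each of which the efficiency varies by at most $\varepsilon/s$. Add one-point arcs until there are exactly $2^\ell$, the least power of two not below $2L+2$.

For $j=0,\dots,\ell$, group the arcs into consecutive *blocks* of $2^j$ arcs. On each block, let $H_j$ be the upper concave envelope of $f_i$ restricted to that block. These functions are continuous on $I_{is}$, and $f_i\le H_0\le\dots\le H_\ell$. By (3.2),

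(4.2) a chord joining two points of the graph of $f_i$ within a block of $2^j$ arcs costs at most $2^{j+1}\varepsilon$.

**Lemma 4.1.** In $\tilde O(|S_i|+L+\varepsilon^{-1/2})$ time one can construct a chain over each arc of class $i$, with vertices on the graph of $f_i$. There are $\tilde O(L+\varepsilon^{-1/2})$ vertices in total. On each $I_{is}$, the function $\tilde f_i$ formed by these chains satisfies

$$f_i(w)-\tilde f_i(w)\le\varepsilon f_i(w)+\sum_{j=1}^{\ell}\left(2^{-j}(H_j(w)-f_i(w))+\frac\varepsilon k\right).\tag{4.3}$$

**Proof:** We mark points of $I_{is}$, starting with the ends of all arcs.

Let $G_j=H_j-H_{j-1}$. Within a block of $2^j$ arcs, $G_j$ vanishes except under one edge of $H_j$, which bridges the two halves of the block. On either side of the point between the halves, the part of $G_j$ under this edge is convex and nonnegative, and it vanishes at the outer end. Thus $G_j$ is monotone on each half. Also $0\le G_j\le f_i(2)\le2$.

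On each half, mark a point whenever $G_j+2^j\varepsilon/k$ reaches a number $2^d(1+d'2^{-j})$, with integers $d$ and $0\le d'<2^j$. This gives $O(2^j\Lambda)$ marks per block, hence $O(L\Lambda)$ for each $j$. Between consecutive marks, the oscillation of $G_j$ is at most $2^{-j}G_j(w)+\varepsilon/k$, for every $w$ between them.

The slopes of $H_\ell$ lie in $[0,f_i(s)/s]$. Mark the multiples of $s\sqrt\varepsilon$, and the points where the slope of $H_\ell$ passes a multiple of $\sqrt\varepsilon f_i(s)/s$. These are $O(\varepsilon^{-1/2})$ marks. Between consecutive marks, $H_\ell$ exceeds its linear interpolant by at most $\varepsilon f_i(s)\le\varepsilon f_i(w)$.

Since $H_0=H_\ell-\sum_jG_j$ and $G_j\le H_j-f_i$, the linear interpolant of $H_0$ at the marks falls below $H_0$ by at most the right side of (4.3).

For each mark, keep the nearest vertex of $H_0$ on either side within its arc, or the mark itself if it is a vertex. The kept vertices of an arc form a chain that agrees with $H_0$ at the marks. By concavity it lies on or above the interpolant. This proves (4.3). All envelopes and marks are found by scanning sorted lists. □

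Add the origin as a further chain of each paired class. The class then has $\tilde O(L)$ chains. Write $r_s(u)=p(u)-\lambda_sw(u)$, and let $A_{is}$ be the set of vertices $u$ of class $i$ with $w(u)\le2s$ and $r_s(u)\ge-4\mu$. By (3.3), these vertices satisfy $r_s(u)\le\mu$.

**Lemma 4.2.** For each pair $\pi=\{i,i'\}$ there are a vertex $v_\pi$ of the sum of a chain of $i$ and a chain of $i'$, and a number $x_\pi\in[1/2,1]$, with the following properties.

(i) The points $x_\pi v_\pi$, together with the reference points of the unpaired classes, have total weight at most 1 and total profit at least $z-O(\Lambda\varepsilon)$.

(ii) Either $v_\pi=0$, or there is a scale $s$ with $w(v_\pi)\ge s/2$ and $v_\pi\in A_{is}+A_{i's}$.

**Proof:** Raise each nonzero reference point of a paired class vertically to $H_j$. By (4.2) and Lemma 3.1, the total profit is then at most $z+2^{j+1}\varepsilon$. Hence the total rise is at most $(2^{j+1}+1)\varepsilon$. Summing (4.3) over the paired classes now shows that replacing $f_i(w_i)$ by $\tilde f_i(w_i)$ loses $O(\Lambda\varepsilon)$ in total.

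For each pair, take the two chains over $w_i$ and $w_{i'}$. The point of their sum at weight $w_i+w_{i'}$ has profit at least $\tilde f_i(w_i)+\tilde f_{i'}(w_{i'})$, where $\tilde f_i(0)=0$.

Every edge of this sum costs at most $3\varepsilon$. Indeed, such an edge $[v,v']$ is a translate of an edge $[u,u']$ over an arc of some scale $s'$. We have $e(u')\ge\lambda_{s'}$. Since $w(v')\ge s'$, (3.3) gives $e(v')\le\lambda_{s'}+\mu/s'$. By (3.2), the translation increases the cost by at most $(\mu/s')(s'/L)=\varepsilon$, and the cost of $[u,u']$ is at most $2\varepsilon$.

Lemma 3.1 now gives (i). We have $x_\pi\ge1/2$ because the weights on a sum of two chains differ by a factor of at most 2.

For (ii), suppose $w_i+w_{i'}>0$, and let $s$ be its scale. Write $v_\pi=u_i+u_{i'}$, where $u_i,u_{i'}$ are vertices of the two chains. Then $w(u_i),w(u_{i'})\le2s$ and $w(v_\pi)\ge(w_i+w_{i'})/2\ge s/2$.

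Lemma 3.2 gives $r_s(\bar u_i)+r_s(\bar u_{i'})\ge0$. Each term is at most $\mu$, so each is at least $-\mu$. If $w_i=0$, then $u_i=0\in A_{is}$. Otherwise let $s'$ be the scale of $w_i$. Then $e(u_i)\ge e(\bar u_i)-\varepsilon/s'$ and $w(u_i)\le2s'\le2w_i$. Therefore

$$r_s(u_i)\ge w(u_i)(e(\bar u_i)-\lambda_s)-2\varepsilon\ge-2\mu-2\varepsilon\ge-4\mu .$$

The same argument applies to $u_{i'}$. □

**Lemma 4.3.** If $k\ge\varepsilon^{-1/2}$, then all pairs can be merged, once the chains are known, in $\tilde O(\varepsilon^{-3/2})$ time and with loss $O(\Lambda\varepsilon)$.

**Proof:** For each pair, form the sum of every chain of the first class with every chain of the second, and take all nonzero vertices as items. The loss is bounded by Lemma 4.2(i). A sum is computed in time linear in the sizes of its two chains, so one pair takes $\tilde O(L(L+\varepsilon^{-1/2}))$ time. Here $L=\tilde O(\varepsilon^{-1/2})$ and $kL=\tilde O(1/\varepsilon)$. □

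## 5. Merging by Partial Convolution

Throughout this section $k<\varepsilon^{-1/2}$. Then $L\ge\varepsilon^{-1/2}$, and a paired class has $\tilde O(L)$ vertices.

For functions $\alpha,\beta$ on finite sets of integers, let

$$(\alpha\oplus\beta)(t)=\max_{i+j=t}\,(\alpha(i)+\beta(j)),$$

defined on the sum of their domains. The next lemma is proved in Appendix A. It does not assume monotonicity, and the domains may have gaps.

**Lemma 5.1.** Let $\alpha,\beta$ take values in $\{0,\dots,V\}$ and have nonempty domains of size at most $V$. Suppose that the domain of $\gamma=\alpha\oplus\beta$ lies in an interval of length $D$, and let $\rho\ge0$ satisfy $\rho D\le V$. Call $t\in\operatorname{dom}\gamma$ *regular* if

$$\min\{\gamma(t_1),\gamma(t_2)\}\le\gamma(t)+3+\rho(t_2-t_1)\quad\text{for all }t_1<t<t_2\text{ in }\operatorname{dom}\gamma.\tag{5.1}$$

For any integer $Q\ge3$, one can compute a function $\gamma'\le\gamma$, on a subset of $\operatorname{dom}\gamma$, that is defined and equal to $\gamma$ at every regular $t$. Up to factors polylogarithmic in $D+V+Q$, the expected time is

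$$(D+1)Q+|\operatorname{dom}\alpha|\,V/Q+V.$$

For fixed $\delta>0$ this can be done deterministically, with the first term replaced by $(D+1)Q^{1+\delta}$.

For a pair $\{i,i'\}$ and a scale $s$, put $Z=A_{is}+A_{i's}$, and let $h$ be the upper concave envelope of $Z$. The points of $Z$ satisfy

$$0\le w\le4s,\qquad-8\mu\le r_s\le2\mu.\tag{5.2}$$

The function $h$ is the sum of the envelopes of $A_{is}$ and $A_{i's}$, so it is computed in $\tilde O(L)$ time. It is nondecreasing, and $h(0)=0$. For a slope $\sigma\ge0$, write

$$y_\sigma(u)=p(u)-\sigma w(u),\qquad\kappa_\sigma=\max\{0,\lambda_s+4\mu/s-\sigma\}.$$

We first show that the points $v_\pi$ lie neither far below $h$ nor in narrow valleys.

**Lemma 5.2.** There are powers of two $\theta_\pi\ge1/k$ with $\sum_\pi\theta_\pi=O(\Lambda^2)$ such that the following holds. Let $v=v_\pi\ne0$, let $\theta=\theta_\pi$, and let $s$ be as in Lemma 4.2(ii).

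(i) $h(w(v))-p(v)\le21\theta\mu$.

(ii) If $\sigma\ge0$ and $v_1,v_2\in Z$ satisfy $w(v_1)<w(v)<w(v_2)$, then

$$\min\{y_\sigma(v_1),y_\sigma(v_2)\}-y_\sigma(v)\le\theta\varepsilon+2\theta\kappa_\sigma(w(v_2)-w(v_1)).$$

**Proof:** For $\Delta\ge\varepsilon$, consider the chords of cost at most $\Delta$ whose ends are attainable for $\pi$. Let $d_\pi(\Delta)\ge0$ be the supremum of the heights at which they pass vertically above $v_\pi$.

Multiplying such a chord by $x_\pi$ does not increase its cost. Lemmas 3.1 and 4.2(i) therefore give $\sum_\pi x_\pi d_\pi(\Delta)\le\Delta+O(\Lambda\varepsilon)$. Thus $\sum_\pi d_\pi(\Delta)=O(\Lambda\Delta)$.

Let $\Delta$ run through $\varepsilon,2\varepsilon,4\varepsilon,\dots$ until it exceeds $4/\omega+16\mu$. There are $O(\Lambda)$ such values. Let $\theta_\pi$ be the least power of two that is at least $1/k$ and at least all the ratios $d_\pi(\Delta)/\Delta$. Then $\sum_\pi\theta_\pi=O(\Lambda^2)$. A chord with attainable ends and cost $c\le4/\omega+16\mu$ passes at most $\theta_\pi(2c+\varepsilon)$ above $v_\pi$.

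By (5.2), a chord $[v_1,v_2]$ with ends in $Z$ costs at most $10\mu$, since (3.2) equals $r_s(v_1)-r_s(v_2)w(v_1)/w(v_2)$. This proves (i).

For (ii), lower the profit of $v_1$ or $v_2$ until their $y_\sigma$-values agree. The resulting chord has slope $\sigma$ and attainable ends. Its right end has weight at least $s/2$, hence efficiency at most $\lambda_s+4\mu/s$. By (3.2), its cost is at most $\kappa_\sigma(w(v_2)-w(v_1))$, which is at most $4/\omega+16\mu$. The height of this chord above $v$ is the left side of (ii). □

Next we divide $Z$ into nearly linear parts. Fix $\theta\ge1/k$ and put $\tau=21\theta\mu$. We may assume $Z\ne\{0\}$. Cut the domain of $h$ at $0=\xi_0<\dots<\xi_K$, taking each $\xi_j$ as large as possible subject to the condition that $h$ exceeds its chord over $[\xi_{j-1},\xi_j]$ by at most $\tau$. Each cut is found by a scan of $h$. Let $\sigma_j\ge0$ be the slope of this chord, and define

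$$B_j=\{u\in A_{is}:y_{\sigma_j}(u)\ge\max_{A_{is}}y_{\sigma_j}-2\tau\}.$$

Define $B'_j\subseteq A_{i's}$ in the same way. Let $W_j$ be the difference between the largest and the smallest weight in $B_j+B'_j$.

**Lemma 5.3.** The following hold.

(i) $K\le k+1$ and $\sum_jW_j\le44s$.

(ii) $\sum_j\min\{|B_j|,|B'_j|\}=\tilde O(L)$.

(iii) $\kappa_{\sigma_j}W_j\le4\tau+26\mu$.

(iv) If $v\in Z$ lies at most $\tau$ below $h$, then $v\in B_j+B'_j$ for some $j$ with $\sigma_jw(v)\le p(v)+\tau$.

**Proof:** On every piece but the last, the largest gap between $h$ and its chord is exactly $\tau$. On such a piece, $h$ minus any linear function has oscillation at least $\tau$. By (5.2), the concave function $h(w)-\lambda_sw$ has total variation at most $20\mu$. Hence $K-1\le20\mu/\tau\le k$.

The function

$$\psi(w)=\max_Zy_{\sigma_j}-(h(w)-\sigma_jw)$$

is convex and nonnegative, and it has a minimum in piece $j$. Moving away from that piece, it increases by at least $\tau$ across each piece other than the last. At the weight of any point of $B_j+B'_j$ we have $\psi\le4\tau$. These weights therefore lie in $[\xi_{j-6},\xi_{j+5}]$, with subscripts truncated to $[0,K]$. This proves (i).

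It also follows that $B_j+B'_j$ and $B_{j+12}+B'_{j+12}$ are disjoint, where sets with subscripts above $K$ are empty. So for each $j$, either $B_j\cap B_{j+12}$ or $B'_j\cap B'_{j+12}$ is empty. For a fixed $u$, the quantity $\max_{A_{is}}y_\sigma-y_\sigma(u)$ is convex in $\sigma$, and the $\sigma_j$ are nonincreasing. The indices $j$ with $u\in B_j$ thus form an interval, and $u\in B_j\setminus B_{j+12}$ for at most 12 values of $j$. The same holds for $B'_j$. The sum in (ii) is therefore at most $12(|A_{is}|+|A_{i's}|)$.

On $B_j+B'_j$, the function $(\lambda_s-\sigma_j)w=y_{\sigma_j}-r_s$ varies by at most $4\tau+10\mu$. Together with $W_j\le4s$, this gives (iii).

For (iv), let piece $j$ contain $w(v)$, and extend its chord to a line. The function $h$ is nowhere more than $\tau$ above this line, and $v$ is at most $\tau$ below it. Thus $y_{\sigma_j}(v)\ge\max_Zy_{\sigma_j}-2\tau$, which implies $v\in B_j+B'_j$. By concavity the line has a nonnegative value at 0. Hence $\sigma_jw(v)\le h(w(v))\le p(v)+\tau$. □

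The following algorithm merges a pair. Steps C1–C4 are executed for every scale $s$, and for every power of two $\theta$ from $1/k$ up to the bound $O(\Lambda^2)$ of Lemma 5.2. The new class consists of all items produced.

**Algorithm MERGE$(i,i')$**

**C1.** Compute $h$, the slopes $\sigma_j$ and the sets $B_j,B'_j$. Execute C2–C4 for each $j$, with $\sigma=\sigma_j$.

**C2.** Give a point $u$ the *index* $\lfloor w(u)/(\varepsilon s)\rfloor$. Split each of $B_j,B'_j$ by the parity of the index. Execute C3–C4 for each of the at most four pairs of nonempty parts $B\subseteq B_j$, $B'\subseteq B'_j$.

**C3.** Let $y_0=\min_By_\sigma$. For each index $t$ occurring in $B$, let $\alpha(t)$ be the largest value of $\lfloor(y_\sigma(u)-y_0)/(\theta\varepsilon)\rfloor$ among the points $u\in B$ of index $t$. Define $y'_0$ and $\beta$ from $B'$ in the same way. Interchange $\alpha$ and $\beta$ if $\beta$ has the smaller domain. Apply Lemma 5.1 with $\rho=4\kappa_\sigma s$ and $Q=3\lceil L\sqrt\varepsilon\,\rceil$.

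**C4.** For each $t\in\operatorname{dom}\gamma'$, produce the item

$$\big((t+2)\varepsilon s,\ \max\{0,\ y_0+y'_0+\theta\varepsilon\gamma'(t)+\sigma t\varepsilon s\}\big).\quad□\tag{5.3}$$

**Lemma 5.4.** Applying MERGE to all pairs produces $\tilde O(\varepsilon^{-3/2})$ attainable items and loses $O(\Lambda^3\varepsilon)$. It takes $\tilde O(\varepsilon^{-3/2})$ expected time, or $\tilde O(\varepsilon^{-3/2-\delta})$ deterministic time.

**Proof:** *Attainability.* A pair of points attaining $\gamma(t)$ has total weight in $[t\varepsilon s,(t+2)\varepsilon s)$. Its total $y_\sigma$-value is at least $y_0+y'_0+\theta\varepsilon\gamma(t)$. Since $\sigma\ge0$ and $\gamma'\le\gamma$, the item (5.3) is attainable.

*Time.* The values of $\alpha$ and $\beta$ are at most $2\tau/(\theta\varepsilon)=42L$. Within one parity class, two points whose indices differ by $d$ differ in weight by at least $d\varepsilon s/2$. We may therefore take $D=D_j=2W_j/(\varepsilon s)$. By Lemma 5.3(iii),

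$$\rho D_j=8\kappa_\sigma W_j/\varepsilon=\tilde O(L).$$

So Lemma 5.1 applies with $V=\tilde O(L)$. By Lemma 5.3(i) and (ii), the expected time for one pair and one choice of $s,\theta$ is

$$\tilde O\big((1/\varepsilon+k)Q+L^2/Q+kL\big)=\tilde O(L\varepsilon^{-1/2}),$$

including C1. There are $O(\Lambda^2)$ choices of $s,\theta$, and $kL=\tilde O(1/\varepsilon)$. This gives the expected time bound. The deterministic version costs an additional factor of at most $Q^\delta=\tilde O(\varepsilon^{-\delta})$. The number of items is bounded by the work that produces them, and is $\tilde O(k/\varepsilon)=\tilde O(\varepsilon^{-3/2})$.

*Loss.* Consider $v=v_\pi\ne0$, with its scale $s$ from Lemma 4.2 and $\theta=\theta_\pi$. By Lemmas 5.2(i) and 5.3(iv), $v=u+u'$ with $u\in B$ and $u'\in B'$ in some execution of C3 for which $\sigma w(v)\le p(v)+\tau$. Let $t$ be the sum of the indices of $u$ and $u'$. Then

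$$y_0+y'_0+\theta\varepsilon\gamma(t)\ge y_\sigma(v)-2\theta\varepsilon.\tag{5.4}$$

We claim that $t$ is regular. Let $t_1<t<t_2$ belong to $\operatorname{dom}\gamma$, and let $v_1,v_2\in B+B'$ attain $\gamma(t_1),\gamma(t_2)$. All three indices have the same parity, so

$$w(v_1)<w(v)<w(v_2),\qquad w(v_2)-w(v_1)\le2(t_2-t_1)\varepsilon s.$$

Lemma 5.2(ii) and (5.4) now give

$$\min\{\gamma(t_1),\gamma(t_2)\}-\gamma(t)\le2+1+4\kappa_\sigma s(t_2-t_1),$$

which is (5.1).

Thus $\gamma'(t)=\gamma(t)$. Since $w(v)\ge s/2$, the corresponding item has weight at most $w(v)+2\varepsilon s\le(1+4\varepsilon)w(v)$. By (5.4), its profit is at least

$$p(v)-2\theta\varepsilon-2\sigma\varepsilon s\ge(1-4\varepsilon)p(v)-(2+84\mu)\theta\varepsilon .$$

Substitute these items for the $v_\pi$ in Lemma 4.2(i). The total weight is at most $1+4\varepsilon$. As $\mu=O(\Lambda)$ and $\sum\theta_\pi=O(\Lambda^2)$, the total profit is at least $z-O(\Lambda^3\varepsilon)$. Apply (3.1) to the merged instance. □

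## 6. The Approximate Algorithm and its Analysis

**Algorithm APPRX$(P,\varepsilon)$**

**A1.** Normalize $P$ as in Section 3, and perform the merge of Lemma 3.3.

**A2.** If one class remains, go to A5. Otherwise let $k$ be the number of classes, compute $\lambda_s$ and $\mu_i$, and form pairs as in Section 4.

**A3.** Construct the chains of Lemma 4.1 for the paired classes.

**A4.** Merge the pairs by Lemma 4.3 if $k\ge\varepsilon^{-1/2}$, and by MERGE otherwise. Return to A2.

**A5.** Assign weight 1 to the remaining class, and undo the merges to obtain a solution of $P$. □

**Theorem 6.1.** For every instance of (1.1) and every $0<\varepsilon<1$, a feasible solution of value at least $(1-\varepsilon)z^0$ can be found in expected time

$$\tilde O(N+\varepsilon^{-3/2}).$$

Feasibility and the error bound hold for every outcome of the random choices. For every fixed $\delta>0$, such a solution can be found deterministically in time

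$$\tilde O(N+\varepsilon^{-3/2-\delta}).$$

**Proof:** Each round multiplies the number of classes by at most $3/4$, so there are $O(\Lambda)$ rounds. A round creates $\tilde O(\varepsilon^{-3/2})$ items. The current instance therefore always has at most $N+\tilde O(\varepsilon^{-3/2})$ items.

Step A2 is nearly linear in this number. Step A3 takes, in addition, $\tilde O(kL+k\varepsilon^{-1/2})=\tilde O(\varepsilon^{-3/2})$ time, because $k=\tilde O(1/\varepsilon)$. The time of A4 is bounded by Lemmas 4.3 and 5.4. All floors are taken of numbers polynomial in $N/\varepsilon$, so they can be computed by binary search.

In A5, a scan of a class finds the item and the fraction that attain its profit at the assigned weight. It remains to split this item among the classes that were merged.

- For Lemma 3.3, the split is read from the sorted list of edges.
- For Lemma 4.3, the two vertices are stored with the item.
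- For (5.3), one scan of the stored $\alpha$ finds a pair attaining $\gamma(t)$.

Multiply the resulting weights by the fraction and continue recursively. Only one item of each class is expanded, so A5 stays within the time bound. It returns a feasible solution of at least the final optimal value.

By Lemmas 3.3, 4.3 and 5.4, the total loss is $O(\Lambda^4\varepsilon)$, whereas $z^0\ge1/2$. It suffices to run APPRX with $\varepsilon$ replaced by a power of $1/4$ of order $c\,\varepsilon/\log^4(2N/\varepsilon)$, for a sufficiently small absolute constant $c$. This changes the running time only by logarithmic factors. □

## 7. Discussion

By Theorem 2.1, a bound $O((N+1/\varepsilon)^\nu)$ with $\nu<3/2$ would improve monotone verification. This is a comparison with the best known convolution algorithms, not an unconditional lower bound. In the other direction, Lemma 5.1 does not use monotone convolution as a black box. A faster convolution algorithm would therefore not improve Theorem 6.1 automatically.

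Fractional items are essential in Lemmas 3.1 and 3.2. We make no claim for the 0-1 version of (1.1), even with a capacity excess. We have not optimized the logarithmic factors or made computational experiments.

## Appendix A. Proof of Lemma 5.1

We follow the scaling and modular counting method of [13] (see also [5, 18]). Monotonicity is replaced by a filter that removes narrow valleys and leaves a function of small variation. In this appendix, $\tilde O$ hides powers of $\log(D+V+Q)$. Shift both domains to start at 0, and put $m=|\operatorname{dom}\alpha|$.

**The filter.** Let $\phi$ be a function from a subset of $\{0,\dots,\lfloor D\rfloor\}$ to $[0,2V]$, and let $\nu\ge0$. Denote by $\phi^{[\nu]}$ its restriction to those $t$ for which

$$\min\Big\{\max_{[t-d,t]}\phi,\ \max_{[t,t+d]}\phi\Big\}\le\phi(t)+\nu+2\rho d$$

for all $d=1,2,4,\dots$ up to $2D$. It is computed in $\tilde O(D+1)$ time by range maximum queries. The following properties are immediate from the definition.

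(a) The index $t$ is retained if $\min\{\phi(t_1),\phi(t_2)\}\le\phi(t)+\nu+\rho(t_2-t_1)$ for all $t_1<t<t_2$ in $\operatorname{dom}\phi$.

(b) If $t$ is retained, then $\min\{\phi(t_1),\phi(t_2)\}\le\phi(t)+\nu+4\rho(t_2-t_1)$ for all $t_1\le t\le t_2$ in $\operatorname{dom}\phi$.

**Lemma A.1.** The oscillations of $\phi^{[\nu]}$ on any $l$ disjoint intervals sum to at most $\tilde O(V)+4\nu l$.

**Proof:** Choose a minimum point and a maximum point in each interval that meets the domain. This gives a sequence $T$ of at most $2l$ retained indices. It suffices to bound the total variation of $\phi$ along $T$.

For a run $R$ of consecutive elements of $T$, let $M_R$, $F_R$ and $E_R$ be its largest, first and last $\phi$-values. Let $\Phi(R)$ be the variation along $R$ minus $2M_R-F_R-E_R$. Then $\Phi$ vanishes on single elements. If $R$ is the concatenation of $R_1$ and $R_2$, direct calculation gives

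$$\Phi(R)-\Phi(R_1)-\Phi(R_2)=2\min\{M_{R_1},M_{R_2}\}-2\min\{E_{R_1},F_{R_2}\}.$$

By (b), this is at most $2\nu+8\rho(\max R-\min R)$.

Halve $T$ recursively. There are fewer than $2l$ splits and $O(\log(D+2))$ levels, and the runs on one level have total length at most $D$. Since $\rho D\le V$, we get $\Phi(T)\le4\nu l+\tilde O(V)$. Finally, $2M_T-F_T-E_T\le4V$. □

**Filtering one input.** Suppose that $t$ is regular and $\gamma(t)=\alpha(i)+\beta(j)$ with $i+j=t$. Since $\gamma(i+j')\ge\alpha(i)+\beta(j')$ for all $j'\in\operatorname{dom}\beta$, (5.1) and (a) show that $j$ is retained in $\beta^{[3]}$.

Replace $\beta$ by $\beta^{[3]}$. This can only lower $\gamma$ or shrink its domain, and it preserves the values at regular indices. Those indices therefore remain regular. It suffices to compute the new $\gamma$ exactly on a set containing them.

**Scaling.** For a power of two $h$, put $\alpha_h=\lfloor\alpha/h\rfloor$, $\beta_h=\lfloor\beta/h\rfloor$ and $\gamma_h=\alpha_h\oplus\beta_h$. Then

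$$\gamma-2h\le h\gamma_h\le\gamma,\qquad2\gamma_{2h}\le\gamma_h\le2\gamma_{2h}+2.$$

We decrease $h$ to 1, maintaining a set $R$ that contains all regular indices and on which $\gamma_h$ is known. Initially $h$ is the least power of two above $V$, so that $\gamma_h=0$. The initial set $R=\operatorname{dom}\gamma$ is obtained by one polynomial multiplication.

To pass from $2h$ to $h$, let $\phi=2h\gamma_{2h}$ on $R$, and restrict $R$ to the domain of $\phi^{[4h+3]}$. By (a), no regular index is lost. Put $c=2\gamma_{2h}$ on $R$. By Lemma A.1,

(A.1) for both $c$ and $\beta_h$, the oscillations on any $l\le V$ disjoint intervals sum to $\tilde O(V)$.

For $i\in\operatorname{dom}\alpha$ and $j\in\operatorname{dom}\beta$ with $i+j\in R$, define

$$x(i,j)=\alpha_h(i)+\beta_h(j)-c(i+j).$$

Then $\gamma_h(t)-c(t)$ is the largest $e\in\{0,1,2\}$ such that $x(i,j)=e$ for some pair with $i+j=t$.

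Given a modulus $q$, one bivariate polynomial multiplication counts the pairs with $i+j=t$ and $x(i,j)\equiv e\pmod q$, for all $t$ and $e$, in $\tilde O((D+1)q)$ time. It remains to list and subtract the *false* pairs, for which $x(i,j)-e$ is a nonzero multiple of $q$.

**Listing the false pairs.** Consider the binary tree of dyadic intervals covering $\{0,\dots,\lfloor D\rfloor\}$. A *node* is a pair $(i,J)$ such that $i\in\operatorname{dom}\alpha$, the dyadic interval $J$ meets $\operatorname{dom}\beta$, and $i+J$ meets $R$. Associate with it the integer interval

$$X(i,J)=\Big[\alpha_h(i)+\min_J\beta_h-\max_{i+J}c-2,\ \ \alpha_h(i)+\max_J\beta_h-\min_{i+J}c\Big].$$

It is obtained by range queries, and it contains $x(i,j)-e$ for all relevant $j\in J$ and all $e\in\{0,1,2\}$.

For each $i$, search the tree from its root, descending only from nodes whose $X(i,J)$ contains a nonzero multiple of $q$. This search reaches every false pair. Its total time is $\tilde O(m+E(q))$, where $E(q)$ is the number of triples $(i,J,x)$ with $x\in X(i,J)\setminus\{0\}$ and $q\mid x$.

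For fixed $i$ and a fixed length of $J$, there are at most $V$ nodes. Their intervals $J$ are disjoint, and so are their intervals $i+J$. Hence (A.1) gives

$$E(1)\le\sum_{(i,J)}|X(i,J)|=\tilde O(mV).$$

Every $x$ that occurs has absolute value $O(V)$, and so has $O(\log(V+1))$ prime divisors. For a uniformly random prime $q\in[Q,2Q]$, the expectation of $E(q)$ is therefore $\tilde O(mV/Q)$. There are $O(\log(V+1))$ scaling steps, which proves the expected time bound. The computed values are correct for every choice of $q$.

**Choosing the modulus deterministically.** Let $E_0$ be the number of nodes with $0\in X(i,J)$. It does not depend on $q$. We first show that $E(q)+E_0$ can be computed in $\tilde O((D+1)q)$ time.

The number of multiples of $q$ in an integer interval $[x_1,x_2]$ is

$$\frac{(x_2-x_1+1)-(x_2\bmod q)+((x_1-1)\bmod q)}{q}.$$

Fix the length of $J$, and identify $J$ and $i+J$ with their left ends. Each end of $X(i,J)$ is a sum of three terms, depending only on $i$, on $J$ and on $i+J$, respectively. Univariate polynomial multiplications thus give the sum of the lengths $|X(i,J)|$ over all nodes. Bivariate multiplications give the number of nodes for which either end has a prescribed residue modulo $q$. These quantities determine $E(q)+E_0$.

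Now put $r=\lceil1/\delta\rceil$ and $Y=\max\{3,Q^{1/r}\}$. Start with $q=1$. Repeat $r$ times the operation of multiplying $q$ by the prime $q'\in[Y,2Y]$ that minimizes $E(qq')+E_0$.

A nonzero multiple $x$ of $q$ is divisible by $qq'$ only if $q'$ divides $x/q$. Averaging over $q'$ shows that each step multiplies $E(q)$ by at most $\tilde O(1/Y)$. At the end, $q=O(Q)$ and $E(q)=\tilde O(mV/Q)$, with constants and powers of logarithms depending on $\delta$. The selection takes $\tilde O((D+1)QY)=\tilde O((D+1)Q^{1+\delta})$ time. This completes the proof of Lemma 5.1. □
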